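# Convergence of Nearest Neighbour Descent on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest neighbour descent builds a $K$-nearest-neighbour graph by starting from random lists and repeatedly comparing each point with the neighbours of its neighbours. It has been conjectured that, on data for which the method works, $2\log_K n$ rounds are enough. We prove this for random samples from closed manifolds of dimension at least two, with lists of polylogarithmic length. The algorithm is the basic one, without subsampling or range queries. With high probability it finds the exact graph after $\lceil\log_K n\rceil$ rounds, each of which takes $O(nK^2)$ distance evaluations. We also determine the radius of the lists during the descent, which shows that the number of rounds is sharp up to an additive constant.

## 1 Introduction

Many procedures for clustering, manifold learning and visualisation start by joining each observation to its $K$ nearest neighbours. Doing this by exhaustive search takes quadratic time. A popular alternative is the nearest neighbour descent (NN-Descent) of Dong et al. (2011), which is used for instance in UMAP (McInnes et al., 2018). Each point keeps a list of $K$ others, initially random. In each round it examines the neighbours of its neighbours and retains the $K$ closest.

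Other algorithms solve this problem in nearly linear time when the dimension is low; cf. Vaidya (1989) and Karger and Ruhl (2002). Much less is known about NN-Descent itself. Dong et al. (2011) gave a heuristic argument for metrics of bounded growth and reported an empirical cost of about $n^{1.14}$. Baron and Darling (2020) showed that the method fails on generic metric spaces, and conjectured that $\lceil2\log_Kn\rceil$ rounds suffice whenever it works. Their experiments support this (Baron and Darling, 2022), and the resulting $O(nK^2\log n)$ cost has since been used as a working assumption (Peixoto, 2024).

The closest rigorous result is also due to Baron and Darling (2020). They obtain $O(n\log n)$ work for a homogeneous Poisson process, but for a different algorithm, which uses range queries. They report being unable to make the corresponding argument rigorous for NN-Descent. The obstacle is that keeping the $K$ best candidates makes the radius of each list depend on the whole history of the algorithm.

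In this paper we analyse the rank-based algorithm directly. For samples from a manifold, and $K$ at least a power of $\log n$, we show that every list is exact after $\lceil\log_Kn\rceil$ rounds. For the smallest such $K$ the total cost is $n(\log n)^{O(1)}$.

The proof removes one point and compares the two executions. This is the idea behind the cavity method (Mézard et al., 1987) and leave-one-out arguments in statistics (El Karoui et al., 2013). To bound the influence of the removed point we simulate the rounds locally, in the spirit of Parnas and Ron (2007).

Section 2 describes the data and the algorithm, and Section 3 explains the role of $K$. Section 4 gives the evolution of the lists, and Section 5 contains the main result. Section 6 discusses what remains open. All proofs are in the Appendix.

## 2 Data, Algorithm, Notation, and Statement of the Problem

Let $\mathcal M$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge2$. Let $\rho$ be its geodesic distance, or the Euclidean distance inherited from a smooth isometric embedding. The data set $V$ consists of $n$ independent points with a positive Lipschitz density $f$.

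Write $r_x(y)$ for the rank of $y$ when $V$ is sorted by distance from $x$, with $r_x(x)=1$. Let $B(x,m)=\{y:r_x(y)\le m\}$.

The algorithm maintains lists $F_t(x)$. Let $G_t$ be the undirected graph that joins distinct points $x,y$ when $y\in F_t(x)$ or $x\in F_t(y)$.

1. Each $F_0(x)$ consists of $K$ independent uniform draws from $V$.
2. $F_{t+1}(x)$ consists of the $K$ points nearest to $x$ among those at graph distance one or two from $x$ in $G_t$.

Let $\Gamma_0=G_0$, and obtain $\Gamma_{t+1}$ from $\Gamma_t$ by adding all pairs with a common neighbour in $G_t$. For $t\ge1$, the list $F_t(x)$ consists of the $K$ nearest points of the neighbourhood $\Gamma_t(x)$. We measure its radius by

$$\theta_t(x)=\max\{r_x(y):y\in F_t(x)\}.$$

The list is exact when $\theta_t(x)=K+1$. We ask when this happens for all $x$, and at what cost.

## 3 Role of $K$ in the Algorithm

This section is heuristic. Suppose that each list is spread over the $m$ nearest points. A point then has about $K^2$ candidates, and meets a very close point with probability about $K^2/m$. Its next list should therefore be spread over the $m/K$ nearest points. The first round gains an extra factor of four, because $G_0$ has degree about $2K$. This suggests defining, for $t\ge1$,

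$$m_t=\frac{n}{4K^t},\qquad p_t=\frac K{m_t},\qquad \xi_t(x)=\frac{\theta_t(x)}{m_t}-1.$$

Besides ignoring dependence, this calculation is unstable. If we only know that $|\xi_t|\le\eta$, it gives $|\xi_{t+1}|\le3\eta$ to first order. For polylogarithmic $K$, the factor $3^{\log_Kn}$ exceeds every power of $K$. We therefore need an accurate recursion for $\xi_t$, together with a proof that its errors add up instead of multiplying.

## 4 Evolution of the Lists

Set

$$\Delta=K^{-1/(10d)},\qquad\delta=\Delta^{3/2},\qquad T=\min\{t\ge1:p_t>\delta\}.$$

**Theorem 1.** *There is an absolute constant $a$ such that the following holds for all sufficiently large $n$, depending on $\mathcal M$, $\rho$ and $f$. If $(\log n)^{ad}\le K\le n^{1/3}$, then with probability at least $1-n^{-10}$,*

$$\left|\frac{\theta_t(x)}{m_t}-1\right|\le\Delta\qquad\text{for all }x\in V\text{ and }1\le t<T.$$

Thus all points descend at the same speed, and this speed depends on neither the density nor the dimension. The dimension enters only through the required list length and the error term.

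## 5 Exact Recovery of the Nearest Neighbour Graph

Once the descent is over, two more rounds complete the lists.

**Theorem 2.** *Under the conditions of Theorem 1, with probability at least $1-n^{-10}$, every list is exact after $T+1\le\lceil\log_Kn\rceil$ rounds. Each round takes $O(nK^2)$ distance evaluations.*

**Remark 1.** By Theorem 1, no list is exact before round $T$, and $T\ge\lceil\log_Kn\rceil-2$. The number of rounds is therefore determined to within two.

**Remark 2.** Exact lists never change, so the usual rule of stopping after a round without updates costs one further round. Truncating the lists gives the exact $k$-nearest-neighbour graph for every $k\le K$.

## 6 Discussion

We have shown that the basic form of NN-Descent is exact, and runs in nearly linear time, on samples from a closed manifold. This proves the round bound conjectured by Baron and Darling (2020) for such data, with a factor of two to spare, once $K$ is polylogarithmic.

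The result does not cover constant $K$, and we have not optimised the exponent $a$. Manifolds with boundary and asynchronous implementations are also not covered. The condition $d\ge2$ is used only in (G2) below, where a large sphere has to miss most of a much smaller one. The case of the circle remains open.

## Appendix

### Conventions

Constants $c,C$ may depend on $\mathcal M$, $\rho$ and $f$. We write $A\lesssim B$, or $A=\tilde O(B)$, if $|A|\le CB(\log n)^{C'}$ with $C'$ absolute. We choose $a$ so that every positive power of $\Delta$ appearing below outweighs these logarithms.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c\log^3n}$. Under a hypothesis, this bounds the probability that the hypothesis holds and the event fails. All probabilistic assertions below are meant in this sense. We take union bounds over $e^{O(\log^2n)}$ events without comment.

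Besides Bernstein's inequality, we use two concentration bounds.

* **(T1)** If $Y$ is a sum of indicators whose conditional probabilities given the past sum to at most $\mu$, then $\mathbb P(Y\ge\mu+s)\le e^{-s^2/(2\mu+2s)}$ (Freedman, 1975).
* **(T2)** If $Y$ is the size of a union of independent random sets, each of size at most $b$, then $\mathbb P(|Y-\mathbb EY|\ge s)\le2e^{-s^2/\{2b(\mathbb EY+s)\}}$. This is the inequality of Boucheron et al. (2000) for the self-bounding function $Y/b$.

Put $\Lambda=\log^5n$, $p_0=2K/n$, $\ell_0=1$, and $\ell_t=2K^t$ for $t\ge1$. Then $p_t=p_0\ell_t$ and $p_tm_{t+1}\le1$. For $t\ge1$ define a ball, its outer shell, and a larger ball:

$$O_t(x)=B(x,(1+2\Delta)m_t),\quad\Sigma_t(x)=O_t(x)\setminus B(x,(1-2\Delta)m_t),\quad O_t^+(x)=B(x,5^dm_t).$$

Let $O_0=O_0^+=V$ and $\Sigma_0=\emptyset$. Finally, let $N_t(x)=\Gamma_t(x)\cap O_t(x)$. A set-valued map applied to a set denotes the union of its values.

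### Geometry of the sample

Let $\varrho_t=(m_t/n)^{1/d}$, and let $\omega_d$ be the volume of the Euclidean unit ball. The sample has the following properties w.o.p.

**(G1)** For ranks of order at most $n/K$,

$$r_x(y)=\{1+O(\Delta^3)\}\,n\omega_df(x)\rho(x,y)^d+O(K^{1/2}).$$

In particular, let $1\le t<T$ and $x'\in B(x,Cm_{t+1})$. The ranks $r_x(z),r_z(x),r_{x'}(z),r_z(x')$ then differ by $O(\Delta^2m_t)$ as soon as one of them is at most $2m_t$.

**(G2)** For $1\le t<T$, the shell $\Sigma_t(x)$ can be partitioned into $O(\Delta^{1-d})$ cells of diameter $O(\Delta\varrho_t)$ such that:

* each cell has $O(\Delta^dm_t)$ points;
* each cell has $O(\Delta^{d+1/4}m_t)$ points with $r_x$ in any given interval of length $2\Delta^{5/4}m_t$;
* any sphere centred in $\Sigma_s(x)$, with $1\le s<t$, splits only $O(\Delta^{3/2-d})$ cells.

**(G3)** If $r_u(v)\le K+1$, then $|B(u,K)\cap B(v,K)|\ge cK$.

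For (G1), a ball of radius $r=O(K^{-1/d})=O(\Delta^{10})$ has probability $\omega_df(x)r^d\{1+O(r)\}$. Apply Bernstein's inequality conditionally on $x$ and $y$. The consequence follows from the triangle inequality. For (G3), count the points in a ball of radius $c(K/n)^{1/d}$ about the geodesic midpoint of $u$ and $v$.

For (G2), use a grid of side $\Delta\varrho_t$ in normal coordinates at $x$. The two counts follow from (G1), a volume bound and Bernstein's inequality. If $z\in\Sigma_s(x)$, then on the shell the function $\rho(z,\cdot)$ is affine up to $O(\varrho_t^2/\varrho_s)=o(\Delta\varrho_t)$, with gradient of norm $1+o(1)$. The cells split by one of its level sets therefore lie in a slab of width $O(\Delta\varrho_t)$. For $d\ge2$, such a slab contains a fraction $O(\Delta^{1/2})$ of a spherical shell of radius of order $\varrho_t$.

From now on $V$ is fixed and satisfies (G1)–(G3). We repeatedly use the following consequence of (G1). If $|\xi_s|\le\Delta$ everywhere and $w\in O_{s+1}^+(x)$, then

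$$G_s(w)\subset O_s(x),\qquad \Gamma_s(w)\cap\{O_s(x)\setminus\Sigma_s(x)\}\subset F_s(w).\tag{1}$$

### Runs, chains and probes

Give each point $K$ *slots*, each holding an infinite sequence of independent uniform draws from $V$. Let $X\subset V$ with $|X|\le4T$. In the *run without $X$*, the points of $X$ are absent, and each remaining slot points to its first draw outside $X$. Ranks always refer to $V$. If $x$ is present in a run, then $N_0(x)$ is independent of the run from which $x$ is also removed.

A *chain* of length $t$ is a sequence $z_0,\dots,z_t$ with $z_sz_{s+1}\in G_s$ for each $s<t$. Let $L_t(z)$ be the set of starting points of the chains of length $t$ that end at $z$.

A *probe* $\pi$ consists of an absent point $x$ and integers $\tau_s$ with $|\tau_s/m_s-1|\le\Delta$. It describes what $x$ would find if it were inserted with radii $\tau_s$. Write $F_s(z\mid S)$ for the $K$ points of $F_s(z)\cup S$ nearest to $z$. A chain is a *$\pi$-chain* if $z_t\in O_t(x)$ and, for $1\le s<t$,

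$$\big[r_x(z_s)\le\tau_s\ \text{ or }\ x\in F_s(z_s\mid x)\big]\quad\text{and}\quad\big[z_s\in F_s(z_{s+1})\ \text{ or }\ z_{s+1}\in F_s(z_s\mid x)\big].\tag{2}$$

Let $L_t^\pi(z)$ be the set of starting points of the $\pi$-chains of length $t$ that end at $z$, and put

$$D_t^\pi(y)=\{z:y\in L_t^\pi(z)\},\qquad h_t^\pi(z)=p_0|L_t^\pi(z)|.$$

When we remove a point $x$ from a run, primes refer to the new run. A superscript $x$ then denotes the probe with the radii $\tau_s=\theta_s(x)$ that $x$ had before its removal.

### Local exploration

To *expose* a point is to reveal all initial arcs into and out of it. Its neighbours are then *seen*. We allow some slots to be revealed in advance. Their endpoints, together with any chosen starting points, are called *roots*. An *exploration* adaptively exposes roots and points already seen.

**Lemma 1.** *Fix an exploration and a set $B$. For every $N\le n/\log n$, the number of non-root points of $B$ seen after $N$ exposures is at most $(1+C/\log n)Np_0|B|+\Lambda$.*

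*Proof.* The unrevealed slots are independent and uniform on the unexposed points that are present. A non-root is first seen while it is unexposed. One exposure tests at most $K$ slots for pointing into $B$, and at most $K|B|$ slots of $B$ for pointing to the exposed point. The conditional probabilities sum to at most $2K|B|/(n-N-4T)$. Apply (T1). ∎

In Lemmas 2–6 we have $t<T$, and we assume that all runs involved satisfy $|\xi_s|\le\Delta$ for $1\le s<t$.

**Lemma 2.**

*(a) There is an exploration from $x$, called a level-$t$ query, that computes $N_t(x)$, sees all its points, and makes at most $(1+1/\log n)\ell_t$ exposures.*

*(b) We have $|N_0(x)|=\{2+O(\Delta^2)\}K$. If $1\le s\le t$ and $|\xi_s|\le\Delta$, then $|N_s(x)|\le(1+C\Delta)K$. Hence $|L_t(z)|\le2\ell_t$.*

*(c) For all $x,y$, at most $\tilde O(1)$ points $z\in O_t^+(x)$ have $y\in L_t(z)$.*

*Proof.* The size of $N_0(x)$ follows from (T2). A level-0 query exposes $x$, and a level-1 query also exposes $N_0(x)$.

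Suppose that (a) holds at level $s\ge1$. By Lemma 1, each $N_s(z)$ has $O(\Delta K)$ points in any shell $\Sigma_s(x)$, and $O(\Lambda)$ points in any ball $O_{s+1}^+(x)$. Together with (1), this gives (b) at level $s$.

To compute $N_{s+1}(x)$, query $x$ and every $z\in N_s(x)$ at level $s$. This determines $G_s(x)$. For $w\in N_s(z)\cap O_{s+1}(x)$, the pair $zw$ belongs to $G_s$ by (1), unless $z\in\Sigma_s(x)$. In that case query $w$ as well. In total we make at most $(1+C\Delta\Lambda)K$ level-$s$ queries. Since $T\le\log n$, this proves (a).

For (c), put $R_0=\{y\}$ and $R_{s+1}=N_s(R_s)\cap O_{s+1}(x)$, using $O_t^+(x)$ in the last step. By (1), every chain in question has $z_s\in R_s$. Compute these sets by queries. Before the last step, Lemma 1 gives

$$|R_{s+1}|\le(1+C/\log n)\max_{j\le s}|R_j|+C\Lambda.$$

Thus $|R_s|\le C\Lambda\log n$, and the last step costs a constant factor. ∎

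### Removing one point

**Lemma 3.** *Remove $x$ from a run, and centre all balls and shells at $x$. For $s\le t$ there are sets $U_s$, $E_s$ and $Z_s=U_s\cup N_s(x)\cup\{x\}$ with the following properties.*

*(a) If $z\in O_s\setminus U_s$ and $z\ne x$, then $N_s(z)\setminus\{x\}=N_s'(z)$. In particular, $N_s=N'_s$ on $O_s\setminus Z_s$. For any fixed $B$ we have $|Z_s\cap B|\lesssim1+p_s|B|$. For $s\ge1$ we have $|U_s|\lesssim\Delta K$ and $|U_s\cap\Sigma_s|\lesssim\Delta^2K$.*

*(b) The sets $N_s(x)$ and $D_s'^{\,x}(N_0(x))$ agree outside $E_s$, and $|E_s|\lesssim\Delta^2K$.*

*(c) Outside a set of $\tilde O(\ell_t)$ starting points, the two runs have the same chains of length $t$ ending in $O_t^+$. They also agree on which of these are $\pi$-chains, for every probe $\pi$ at a point absent from both.*

*Proof.* Reveal the slots of $x$, the slots pointing to $x$, and the points to which the latter are redirected. All other slots agree in the two runs. There are $O(K)$ roots, of which $O(p_0|B|+\Lambda)$ lie in any fixed $B$.

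Let $U_0$ consist of the endpoints of the redirected arcs, and let $E_0=\emptyset$. Let $W_0$ consist of the endpoints of those redirected arcs that meet $O_1^+$. With the convention $N_s'(x)=\emptyset$, define

$$\begin{aligned}
W_s&=U_s\cup\big[\Sigma_s\cap\{N_s(x)\cup N_s'(Z_s\cap O_{s+1}^+)\}\big]\qquad(s\ge1),\\
U_{s+1}&=O_{s+1}\cap\{Z_s\cup N_s'(W_s)\},\\
E_{s+1}&=O_{s+1}\cap\big\{Z_s\cup N_s'\big(E_s\cup(U_s\cap\Sigma_s)\big)\big\}.
\end{aligned}$$

*Agreement in (a).* We use induction on $s$. Take $w\in O_{s+1}\setminus U_{s+1}$ and $y\in O_{s+1}(w)\setminus\{x\}$. Since $w\notin Z_s$, the pair $wy$ belongs to both $\Gamma_s$ and $\Gamma_s'$ or to neither.

Let $z$ be a common neighbour of $w$ and $y$ in $G_s$ or in $G_s'$. Then $z\ne x$ and $w\in N_s'(z)$, so $z\notin W_s$. For $s=0$, this means that both edges are present in both runs.

For $s\ge1$ we have $z\notin U_s$, so $zw$ and $zy$ belong to $\Gamma_s\cap\Gamma_s'$. If $z\notin\Sigma_s$, they belong to $G_s\cap G_s'$ by (1). If $z\in\Sigma_s$, the definition of $W_s$ gives $z,y\notin Z_s$. Then $w$, $y$ and $z$ have the same lists in both runs, and the same conclusion holds.

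*Agreement in (b).* Take $w\in O_{s+1}\setminus E_{s+1}$. Then $w\notin Z_s$, so $w\in N_{s+1}(x)$ exactly when some $z\in N_s(x)$ satisfies $xz,zw\in G_s$. We compare this with the existence of some $z\in D_s'^{\,x}(N_0(x))$ from which the chain extends to $w$.

In either case $w\in N_s'(z)$, so $z\notin E_s\cup(U_s\cap\Sigma_s)$. By induction, $z$ belongs to both $N_s(x)$ and $D_s'^{\,x}(N_0(x))$. If $z\notin\Sigma_s$, both conditions hold. Otherwise $z\notin U_s$, so $F_s(z)=F_s'(z\mid x)$, and (2) says precisely that $xz,zw\in G_s$.

*Sizes.* We compute the sets in stages. Stage $s$ makes level-$s$ queries in the following order.

1. Query $x$ in the original run, which gives $Z_s$.
2. Query $E_s\cup(U_s\cap\Sigma_s)$ in the primed run, which gives $E_{s+1}$.
3. Query $Z_s\cap O_{s+1}^+$ and the rest of $W_s$ in the primed run, which gives $U_{s+1}$.

Suppose inductively that the earlier stages made at most $\ell_s$ exposures. After the first step, Lemma 1 gives $|Z_s\cap B|\le C(p_s|B|+\Lambda)$. Hence $|W_s|\le|U_s|+C\Lambda\Delta K$ for $s\ge1$.

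At stage 0 we have $|W_0|\le C\Lambda$, so $|U_1|+|E_1|\le C\Lambda$. For $s\ge1$, put $q_s=|E_s|+|U_s|+C\Lambda\Delta K$. Applying Lemma 1 after the second and third steps gives

$$\begin{gathered}
|E_{s+1}|\le(1+C/\log n)(|E_s|+|U_s\cap\Sigma_s|)+C\Lambda,\\
|U_{s+1}|\le(1+C/\log n)q_s,\qquad |U_{s+1}\cap\Sigma_{s+1}|\le C\Delta q_s.
\end{gathered}$$

As long as $|E_s|\le\Delta K$, these inequalities give $|U_s|\le C\Lambda\Delta K\log n$, and then $|E_{s+1}|\le C\Lambda\Delta^2K\log^2n\le\Delta K$. Stage $s$ therefore makes $\tilde O(\Delta K\ell_s)=o(\ell_{s+1})$ exposures, which closes the induction.

*Part (c).* By (1), the chains in question have $z_s\in O_s$ for $s<t$. The validity of a step depends only on the level-$s$ lists of $z_s$ and $z_{s+1}$, and these are unchanged outside $Z_s$. It therefore suffices to discard, in both runs, the starting points in

$$\bigcup_{s<t}\big\{L_s(Z_s)\cup L_{s+1}(Z_s\cap O_{s+1}^+)\big\}.$$

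There are $\tilde O(\ell_t)$ of these, by (a) and Lemma 2(b). ∎

**Lemma 4.** *Remove $x$ from a run. Let $S(y)$, $y\in V$, be sets determined by the primed run, each of size at most $b$, and empty when $y$ is absent from that run. Suppose that each element belongs to $\tilde O(\ell_t)$ of them. Then*

$$|S(N_0(x))|=\{1+\tilde O(\delta)\}\,p_0\sum_y|S(y)|+\tilde O(b/\delta).$$

*In particular, for fixed $B\subset O_t(x)$,*

$$|N_t(x)\cap B|=\sum_{z\in B}h_t'^{\,x}(z)+\tilde O(\delta K).\tag{3}$$

*Proof.* Condition on the primed run. The set $N_0(x)$ meets a given set $J$ of size $\tilde O(\ell_t)$ with probability $\{1+\tilde O(\delta)\}p_0|J|$, because $p_t\le\delta$. Each slot independently contributes at most one point to $N_0(x)$, so (T2) applies.

By a union bound, the sets $S(y)$ may also depend on the integers $\theta_s(x)$. For (3), take $S(y)=D_t'^{\,x}(y)\cap B$ and use Lemmas 2 and 3(b). ∎

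The next lemma will show that few candidates are lost to duplication.

**Lemma 5.** *For $t\ge1$ and every $x$,*

$$\sum_{z\in O_t^+(x),\ z\ne x}|L_t(x)\cap L_t(z)|^2\lesssim\delta\ell_t^2.$$

*Proof.* Remove $x$, and put $S(y)=L_{t-1}'(D_{t-1}'^{\,x}(y))$. By Lemma 3(b,c) at level $t-1$, all but $\tilde O(\Delta^2\ell_t)$ points of $L_t(x)$ lie in $S(N_0(x))$.

Let $J=L_{t-1}'(N_{t-1}'(z))$, so that $|J|=O(\ell_t)$. If $z\notin U_{t-1}$ or $t=1$, then $G_{t-1}(z)\subset N'_{t-1}(z)\cup\{x\}$. By Lemma 3(c), all but $\tilde O(\ell_{t-1})$ points of $L_t(z)$ then lie in $J$. For the remaining $\tilde O(1)$ choices of $z$, any further neighbours lie in $U_{t-1}$, so there are $\tilde O(\Delta\ell_t)$ exceptions.

By Lemma 2, each $S(y)$ has size $\tilde O(\ell_{t-1})$, and each point belongs to $\tilde O(\ell_{t-1})$ of these sets. Lemma 4, applied to the sets $S(y)\cap J$, gives $|S(N_0(x))\cap J|\lesssim\delta\ell_t$.

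The overlap $|L_t(x)\cap L_t(z)|$ is therefore $\tilde O(\delta\ell_t)$, except for $\tilde O(1)$ choices of $z$ where it is $\tilde O(\Delta\ell_t)$. The overlaps sum to $\tilde O(\ell_t)$ by Lemma 2(c). The claim follows, since $\Delta^2\le\delta$. ∎

**Lemma 6.** *Let $t\ge1$, let $\pi$ be a probe at $u$, and remove a point $w$. Let $H\subset O_t(u)\cap O_t(w)$ be determined by the primed run, by $\pi$, and by the radii of $w$. Then*

$$p_0\,|L_t^\pi(N_t(w)\cap H)|=\sum_{z\in H}h_t'^{\,\pi}(z)\,h_t'^{\,w}(z)+\tilde O(\delta p_{t+1}).$$

*Proof.* Put $S(y)=L_t'^{\,\pi}(D_t'^{\,w}(y)\cap H)$. By Lemma 3(b,c), the left side equals $p_0|S(N_0(w))|+\tilde O(\Delta^2p_{t+1})$. By Lemmas 2 and 4, this is $p_0^2\sum_y|S(y)|+\tilde O(\delta p_{t+1})$.

If the unions defining the sets $S(y)$ were disjoint, the main term would be the stated sum. By Bonferroni's inequality and Lemma 5, the difference is at most

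$$p_0^2\sum_{z\ne\tilde z\in H}|L_t'(z)\cap L_t'(\tilde z)|^2\lesssim\delta p_t^2m_t=\delta p_{t+1}.\qquad∎$$

### Proof of Theorem 1

We prove the following by induction on $t<T$, for a sufficiently large constant $C_1$.

> **(H$_t$)** In every run with $|X|\le4(T-t)$ we have $|\xi_s|\le\Delta$ for $1\le s\le t$. Moreover, $|h_t^\pi(z)/p_t-1|\le C_1t\Delta$ for every probe $\pi$ at a point $u$ and every present $z\in O_t(u)$.

For $t=1$ we have $h_1^\pi(z)=p_0|N_0(z)|=\{1+O(\Delta^2)\}p_1$, and (3) gives $\xi_1=\tilde O(\delta)$. Now assume (H$_t$), with $t+1<T$. The argument below removes at most three further points from a run.

**Step 1: probes.** Let $\pi$ be a probe at $u$, and remove $w\in O_{t+1}(u)$. Let $H$ be the set of present points $z$ such that

$$\big[r_u(z)\le\tau_t\ \text{ or }\ u\in F_t'(z\mid u,w)\big]\quad\text{and}\quad\big[r_w(z)\le\theta_t(w)\ \text{ or }\ w\in F_t'(z\mid u,w)\big].\tag{4}$$

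For $z\in N_t(w)$ outside $U_t\cap\Sigma_t(w)$, this is exactly condition (2) for extending a $\pi$-chain from $z$ to $w$. By Lemmas 3(a) and 6,

$$h_{t+1}^\pi(w)=\sum_{z\in H}h_t'^{\,\pi}(z)\,h_t'^{\,w}(z)+\tilde O(\delta p_{t+1}).\tag{5}$$

By (3), the sum of $h_t'^{\,w}$ over $B(w,\theta_t(w))$ is $K+\tilde O(\delta K)$. This ball differs from $H$ in $O(\Delta m_t)$ points, on which $h_t'^{\,w}=\{1+\tilde O(\Delta)\}p_t$. Hence

$$\sum_{z\in H}h_t'^{\,w}(z)=K+p_t\{|H|-\theta_t(w)\}+\tilde O(\delta K).\tag{6}$$

The right side is $\{1+O(\Delta)\}K$, with a constant that does not depend on $C_1$. Substituting into (5) proves the second part of (H$_{t+1}$).

**Step 2: a recursion for the radii.** Now let $u$ be present. Apply Step 1 to the run without $u$, with the probe given by the actual radii of $u$. By (3), the sum of $h_t^\pi$ over $B(u,\theta_t(u))$ is $K+\tilde O(\delta K)$. Removing $w$ changes this sum by $\tilde O(p_t)$, by Lemmas 3(c) and 2(c). So (6) also holds with $h_t'^{\,\pi}$ and $\theta_t(u)$ in place of $h_t'^{\,w}$ and $\theta_t(w)$.

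Expand each product in (5) as

$$\alpha\beta=p_t\alpha+p_t\beta-p_t^2+(\alpha-p_t)(\beta-p_t).$$

The last term is $\tilde O(\Delta^2p_t^2)$. With $S_t(u,w)=|H|/m_t-1$, we obtain

$$\frac{h_{t+1}^\pi(w)}{p_{t+1}}=1-\xi_t(u)-\xi_t(w)+S_t(u,w)+\tilde O(\delta).$$

From here on, we compute $S_t(u,w)$ and $\xi_t(w)$ from the lists of the run containing both $u$ and $w$. By Lemma 3(a), this changes $\xi_t(w)$ for only $\tilde O(1)$ points $w\in O_{t+1}(u)$. For the other $w$ it changes $|H|$ by $\tilde O(K)=\tilde O(\delta m_t)$. Define

$$\phi_t(u,w)=\xi_t(u)+\xi_t(w)-S_t(u,w),\qquad\Phi_t(u)=\operatorname*{avg}_{w\in B(u,m_{t+1})}\phi_t(u,w),$$

and note that $\phi_t=O(\Delta)$. For $|r/m_{t+1}-1|\le\Delta$, formula (3) at level $t+1$ now reads

$$|\Gamma_{t+1}(u)\cap B(u,r)|=K\{r/m_{t+1}-\Phi_t(u)+\tilde O(\delta)\}.$$

If $|\Phi_t|\le\Delta/2$, it follows that

$$\xi_{t+1}=\Phi_t+\tilde O(\delta),\tag{7}$$

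which gives (H$_{t+1}$). It also follows that the last two entries of each list differ in rank by $\tilde O(\delta m_{t+1})$. The same is true at level 1, by (3).

It remains to bound $\Phi_t$, given these two conclusions at the earlier levels. This part of the proof is deterministic.

**Step 3: comparison of nearby points.** Let $s\le t$ and $u,\tilde u,w\in B(x,Cm_{s+1})$. Consider the pair of indicators

$$\big(\mathbf 1\{u\in F_s(z\mid u,w)\},\ \mathbf 1\{w\in F_s(z\mid u,w)\}\big).$$

Let $\sigma_s(u,\tilde u,w)$ be $1/m_s$ times the number of points $z$ for which this pair changes when $u$ is replaced by $\tilde u$.

Replacing $r_u$ by $r_x$ in (4) changes $S_s$ by $O(\Delta^2)$. With the indicators held fixed, $S_s$ is then a non-decreasing 1-Lipschitz function of $\xi_s(u)$, up to rounding. Thus $\xi_s(u)-S_s$ is also 1-Lipschitz in $\xi_s(u)$, and

$$|\phi_s(u,w)-\phi_s(\tilde u,w)|\le|\xi_s(u)-\xi_s(\tilde u)|+\sigma_s(u,\tilde u,w)+O(\Delta^2).\tag{8}$$

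By symmetry, the same bound holds in the second argument.

Let $j\le t$ and $\rho(u,\tilde u)=O(\Delta\varrho_j)$. For $s<j$, the balls $B(u,m_{s+1})$ and $B(\tilde u,m_{s+1})$ differ in a fraction $O(\Delta)$ of their points. Exchanging them changes an average of $\phi_s$ by $O(\Delta^2)$. Iterating (7) and (8) therefore gives

$$|\xi_j(u)-\xi_j(\tilde u)|\le\sum_{1\le s<j}\ \operatorname*{avg}_{w\in B(u,m_{s+1})}\sigma_s(u,\tilde u,w)+\tilde O(\delta).\tag{9}$$

Call $z$ *critical* for $x$ at level $s$ if $|r_x(z)-\theta_s(z)|\le\Delta^{4/3}m_s$. Critical points lie in $\Sigma_s(x)$. If $z$ is not critical, then $u,\tilde u,w$ all lie beyond the last entry of its list, or all lie before the last two entries. So only critical points contribute to $\sigma_s$.

**Step 4: critical points are rare.** Fix $x$ and $j\le t$, and suppose that $\mu m_j$ points are critical for $x$ at level $j$. We claim that

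$$\mu\lesssim\Delta^{9/8}.\tag{10}$$

Consider the ordered pairs $(u,\tilde u)$ that share a cell of (G2). There are $O(\Pi)$ of them, where $\Pi=\Delta^{d+1}m_j^2$. By the Cauchy–Schwarz inequality, at least $c(\mu/\Delta)^2\Pi$ of them consist of two critical points.

For each such pair, either $|r_x(u)-r_x(\tilde u)|\le\Delta^{5/4}m_j$, or the sum in (9) is at least $\Delta^{5/4}/2$. By (G2), there are $O(\Delta^{1/4}\Pi)$ pairs of the first kind.

To count the second kind, fix $s<j$ and $w\in O_{s+1}^+(x)$. The terms with $w\in\{u,\tilde u\}$ are negligible in (9). At most $O(K)$ points $z$ have one of $u,\tilde u,w$ in their list, and these contribute $O(\delta)$ to $\sigma_s$.

For any other $z$, the indicators depend on $u$ only through the comparison of $\rho(z,u)$ with three numbers. These are $\rho(z,w)$ and the distances from $z$ to the last two entries of its list. The indicators can therefore change only if one of three spheres centred at $z$ separates $u$ from $\tilde u$.

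By (G2), each such sphere separates $O(\Delta^{1/2}\Pi)$ pairs, and there are $O(\Delta m_s)$ relevant points $z$. Thus $\sigma_s(\cdot,\cdot,w)$ sums to $O(\delta\Pi)$ over all pairs. By Markov's inequality, the number of pairs of the second kind is

$$O(T\delta\Delta^{-5/4}\Pi)=\tilde O(\Delta^{1/4}\Pi).$$

We conclude that $(\mu/\Delta)^2\lesssim\Delta^{1/4}$, which is (10).

**Step 5: conclusion.** By (10), we have $\sigma_s\lesssim\Delta^{9/8}$ uniformly. Let $2\le j\le t$. Since $\varrho_j\le\Delta\varrho_{j-1}$, inequality (9) shows that $\xi_{j-1}$ varies by $\tilde O(\Delta^{9/8})$ on any ball $B(x,Cm_j)$. Using (8) in both arguments, and then (7), we find that $\xi_j$ varies by $\tilde O(\Delta^{9/8})$ on $O_j^+(x)$. For $j=1$ this is already known.

By (4) and (G1), $S_j(u,w)$ lies between the minimum and the maximum of $\xi_j$ on $O_j^+(u)$, up to $O(\Delta^2)$. Hence $\xi_j(w)-S_j(u,w)=\tilde O(\Delta^{9/8})$, and

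$$\Phi_j(u)=\xi_j(u)+\tilde O(\Delta^{9/8}).$$

Summing over $j\le t$ with (7) gives $\Phi_t=\tilde O(\Delta^{9/8})$. In particular $|\Phi_t|\le\Delta/2$. This closes the induction, and the case $X=\emptyset$ is the theorem. ∎

### Proof of Theorem 2

Put $t=T-1$ and $P=\min(1,p_T)$, so that $P>\delta$ and $K/P\le\delta m_t$. Fix distinct points $u,v$ with $r_u(v)\le K+1$. Fix also a set $B\subset B(u,50K/P)\setminus\{u,v\}$ with $|B|\ge cK$. We claim that

$$|\Gamma_T(u)\cap B|\ge P|B|/30,\qquad\Gamma_T(u)\cap\Gamma_T(v)\cap B\ne\emptyset.\tag{11}$$

Double primes refer to the run without $u$ and $v$. Let $H_0=B(u,m_t/2)$. By (G1) and (H$_t$), any pair of $\Gamma_t$ joining $H_0$ to $B\cup\{u,v\}$ belongs to $G_t$. For every $w\in B$ and every probe $\pi$ at $u$ or $v$, Lemma 6 and (H$_t$) give

$$p_0\,|L_t''^{\,\pi}(N_t''(w)\cap H_0)|\ge p_T/3.$$

For the analysis, form $H$ by keeping each point of $H_0$ independently with probability $\lambda=P/p_T$. Since $\lambda K\ge1/\delta$, (T2) shows that the sets $J^\pi(w)=L_t''^{\,\pi}(N_t''(w)\cap H)$ satisfy $p_0|J^\pi(w)|\ge P/4$.

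Fix a probe $\pi$ at $u$. Let $B_u$ be the set of $w\in B$ for which one of the $K$ initial draws of $u$ falls in $J^\pi(w)$. Define $B_v$ similarly from a probe at $v$. These draws are independent of each other, of $H$, and of the double-primed run.

Each $w$ belongs to $B_u$ with probability at least $1-e^{-P/8}\ge P/10$, and likewise for $B_v$. By Lemmas 1 and 2, one draw covers $\tilde O(b)$ points of $B$, where $b=1+p_t|B|$. Moreover,

$$P^2|B|/b\ge c\min(\delta^2K,\ P^2/p_t)\ge c/\delta.$$

Apply (T2) first to the draws of $u$, and then to those of $v$. For all choices of the probes, and hence for the actual radii of $u$ and $v$, this gives

$$|B_u|\ge P|B|/20,\qquad|B_u\cap B_v|\ge P^2|B|/400.$$

We now return to the original run. Each $w\in B_u$ comes with a $\pi$-chain from some $y\in N_0(u)$ to some $z\in N_t''(w)\cap H$. Then $uz,zw\in G_t$, and so $w\in\Gamma_T(u)$, unless one of the following occurs.

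1. *The point $y$ is exceptional in Lemma 3(c), for the removal of $v$ from the run without $u$.* The exceptional set has size $\tilde O(\ell_t)$ and is independent of $N_0(u)$. It therefore contains $\tilde O(1)$ of the draws, which affect $\tilde O(b)$ points $w$.
2. *The set $N_t(w)$ changes in one of the two removals.* By Lemma 3(a), this affects $\tilde O(b)$ points $w$.
3. *The point $z$ lies in the set $E_t$ for the removal of $u$.* Since $H$ is independent of $E_t$, we have $|E_t\cap H|\lesssim1+\lambda\Delta^2K$. The proof of Lemma 3 computes $E_t$ with at most $\ell_t$ exposures. Continue that exploration by querying $E_t\cap H$ in the run without $u$. By Lemma 1, this case affects $\tilde O(b+\Delta^2P|B|)$ points $w$.

Since $P>\Delta^{3/2}$, the total loss is $o(P^2|B|)$. The same argument applies to $v$, which proves (11).

Now take $B=\{B(u,K)\cap B(v,K)\}\setminus\{u,v\}$, as (G3) permits. By (11), some $w\in B$ has been compared with both $u$ and $v$ by round $T$. It is among the $K$ nearest neighbours of both, so it belongs to both lists. Hence $uv\in\Gamma_{T+1}$, and $v\in F_{T+1}(u)$. A union bound over $u$ and $v$ shows that all lists are exact after round $T+1$. Since $p_{T-1}<1$, we have $T<\log_Kn$, so $T+1\le\lceil\log_Kn\rceil$.

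For the cost it suffices to show that all degrees are $O(K)$. For $G_s$ with $s<T$, this is Lemma 2(b). For $s>T$ it follows from (G1), because the lists are exact.

For $G_T$, the first part of (11) gives $\theta_T\le50K/P$ everywhere. By (G1), the neighbours of $u$ then lie in $B(u,60K/P)$. They are all seen by querying $u$ and $N_t(u)$ at level $t$, which takes $O(K\ell_t)=O(\delta n)$ exposures. By Lemma 1 and the trivial bound, their number is at most

$$C\min(1,p_T)\,K/P+\Lambda=O(K).\qquad∎$$
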